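# Sharp Sample Complexity Exponents for Simplex-Structured Post-Nonlinear Mixture Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how many samples are needed to remove unknown channel distortions from a post-nonlinear mixture whose latent components lie in the probability simplex. Lyu and Fu measured the remaining nonlinearity by a mean squared second derivative. They stated an $O(N^{-1/4})$ bound for $N$ samples, assuming four bounded derivatives and a finite or neural function class. We determine the optimal exponent for the whole class of distortions with four bounded derivatives, and find that it is governed by the latent density.

First, if the density is bounded in $L^q$, every solution of their criterion attains the exponent $2(q-1)/(3q-2)$, which is $2/3$ for bounded densities. Second, with four or more components, no learner attains a larger exponent, for any fixed number of channels and even when the mixing matrix is known. Third, if the density is bounded both above and below, the optimal rate is exactly $N^{-4}$. Without a condition on the latent distribution, the criterion has no rate at all.

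## 1 Introduction

Unsupervised mixture learning recovers latent components from observed mixtures. In a *post-nonlinear* mixture, each channel applies an unknown invertible distortion to a linear combination of the components [4]. In applications such as hyperspectral unmixing, the components are proportions and lie in the probability simplex. Yang *et al.* [2] proposed to undo the distortions by finding channelwise maps whose outputs sum to one. Lyu and Fu [1] proved that this criterion identifies the distortions under mild conditions, and they gave its first finite-sample analysis.

Their rate $N^{-1/4}$ comes from combining a generalization bound with numerical differentiation. The same rate appears in later work on general post-nonlinear mixtures [3]. Sample complexity lower bounds have recently been studied for nonlinear independent component analysis with auxiliary variables [5], which has a different model and loss. We know of no published lower bound for the loss of [1], and no improvement of its exponent.

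**Contributions.** We show how far the rate in [1] can be improved.

- **Upper bounds.** We bound the error of every solution of the criterion without restricting the learner to a finite or parametric class. For the classes of [1], the same argument gives $1/N$, up to a logarithm.
- **Matching lower bounds.** We construct solutions that show the $L^q$ upper bound is tight up to a constant. Our main result, Theorem 4, shows that no other method has a better exponent. Its hard instances contain a rare subpopulation on which one channel is almost constant.
- **The effect of a density lower bound.** Such a bound raises the optimal exponent from $2/3$ to $4$, with no logarithmic factor.

| Latent density | Every solution of the criterion | Lower bound for every learner |
|---|---|---|
| Bounded in $L^q$, with $\alpha=\frac{2(q-1)}{3q-2}$ | $O(N^{-\alpha})$ | $N^{-\alpha-o(1)}$ |
| Bounded above | $O(N^{-2/3})$ | $N^{-2/3-o(1)}$ |
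| Bounded above and below | $O(N^{-4})$ | $\Omega(N^{-4})$ |

The error is measured on a fixed interior part of the simplex. The first two lower bounds require at least four components.

**Notation.** Let $\Delta=\{s\in\mathbb R^K: s\ge0,\ \mathbf 1^\top s=1\}$ and $\Delta^\gamma=\{s\in\Delta:\min_k s_k\ge\gamma\}$. Densities on $\Delta$ are taken with respect to the uniform probability measure $\mathsf U$. Positive constants $c,C$ may change from line to line. They may depend on the mixing matrix and on fixed parameters such as $B,q,\gamma$ below, but never on the sample size.

## 2 Background

### 2.1 Model and Learning Criterion

We observe
$$x_\ell=g(As_\ell),\qquad \ell=1,\dots,N,$$
where $A\in\mathbb R^{M\times K}$ with $M\ge K\ge3$, the $s_\ell$ are i.i.d. from a law $\mathcal D$ on $\Delta$, and $g=(g_1,\dots,g_M)$ acts coordinatewise. Write $y=As$. For a class $\mathcal F$ of invertible functions, the criterion of [1], [2] is
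$$\text{find } f\in\mathcal F^M\quad\text{such that}\quad \mathbf 1^\top f(x_\ell)=1\ \text{ for all }\ell.\tag{1}$$

Put $h_m=f_m\circ g_m$ and $\phi_f(s)=\sum_m h_m(y_m)-1$. We call $f$ *$\nu$-feasible* if $|\phi_f(s_\ell)|\le\nu$ for all $\ell$. The distortions are removed when every $h_m$ is affine, so the error is measured by the *residue*
$$\mathcal R_\gamma(f)=\int_{\Delta^\gamma}\sum_{m=1}^M h_m''(y_m)^2\,d\mathcal D(s).$$

The second partial derivatives of $\phi_f$ in $s_1,\dots,s_{K-1}$ form a vector $Gh''$, where $G$ is a $\frac{K(K-1)}2\times M$ matrix determined by $A$.

### 2.2 Prior Work in [1]

Lyu and Fu show that $G$ generically has full column rank when $M\le K(K-1)/2$. For larger $M$, they apply the criterion to groups of $K$ channels.

Their Theorems 4 and 5 assume four bounded derivatives and a class $\mathcal F$ containing the inverse distortions. They state that, with probability $1-\delta$ and for a slowly shrinking $\gamma$, every solution of (1) has residue
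$$O\!\left(\Big(\frac{\log(2|\mathcal F|/\delta)}N\Big)^{1/4}\right)\quad\text{or}\quad O\!\left(\Big(\frac{R+\log(1/\delta)}N\Big)^{1/4}\right).\tag{2}$$
The first bound is for finite classes. The second is for two-layer networks with $R$ neurons and bounded weights.

### 2.3 Remaining Challenges

**The latent distribution.** The statement of (2) does not restrict $\mathcal D$. Its proof, however, applies a generalization bound at translated points, which requires a comparison between $\mathcal D$ and its translates.

Some restriction is necessary. Let $g$ be the identity, and let $A^\top\tau=\mathbf 1$ with all $\tau_m\ne0$. Let $\mathcal D$ be supported in the interior of $\Delta$, on a slice $\{y_1=y_1^0\}$. Take a small, smooth, compactly supported $\psi$ that equals $c_0z^2$ near zero, and set
$$f_1(x)=\tau_1x+\psi(x-y_1^0),\qquad f_m(x)=\tau_mx\quad(m\ge2).\tag{3}$$
This $f$ solves (1) for every $N$, yet its residue is $4c_0^2$.

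**Optimality.** Even for regular distributions, (2) does not tell us whether the exponent comes from the proof, the criterion, or the problem.

### 2.4 Related Techniques

Additive regression has one-dimensional rates under regular designs [6]. Noiseless i.i.d. samples can recover Sobolev functions without logarithmic loss [7], but applying that result directly to $\phi_f$ gives an exponent that deteriorates with $K$.

Our upper bounds use a sublevel-set estimate of van der Corput type [8] and offset Rademacher averages [9]. The interpolation in Theorem 3 borrows the use of acyclic hypergraphs from perfect hashing [10]. Theorem 4 draws on priors that couple the design density to a nuisance function [11], and on moment matching over small clusters of samples [12]. Here the clusters are linked through several channels, and Lemma 5 provides the required matching.

## 3 Sample Complexity Analysis

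### 3.1 Assumptions

**Assumption 1 (Generic mixing).** Every $K\times K$ submatrix $A_S$ is invertible, and $A_S^{-\top}\mathbf 1$ has no zero entry. Some $\tau$ with no zero entry satisfies $A^\top\tau=\mathbf 1$. Any $K(K-1)/2$ or fewer columns of $G$ are linearly independent.

These conditions hold for almost every $A$ [1, Lemma 1 and proof of Theorem 2]. The first one implies that **any $K-1$ of the $y_m$ are affine coordinates on $\Delta$**.

**Assumption 2 (Smoothness).** Let $\mathcal S_B$ consist of the $u\in C^4(\mathbb R)$ with
$$|u(0)|\le B,\qquad |u'|\ge1/B,\qquad |u^{(j)}|\le B\quad(1\le j\le4),$$
where $B\ge2$. We assume $g_m\in\mathcal S_B$ and $\mathcal F\subseteq\mathcal S_{B'}$.

The constant $B'$ is large enough that $\mathcal S_{B'/2}$ contains every possible $\tau_mg_m^{-1}$, and likewise for each group of $K$ channels. Thus (1) is feasible for $\mathcal F=\mathcal S_{B'}$. Both assumptions hold throughout. The upper-bound proofs do not use the condition $|u'|\ge1/B$.

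For $1<q\le\infty$, let $\mathcal P_q$ be the set of laws whose density has $L^q(\mathsf U)$ norm at most $B$. Define
$$\beta=1-\frac1q,\qquad \alpha=\frac{2\beta}{1+2\beta}.$$

### 3.2 Densities Bounded in $L^q$

A function cannot be both small and strongly curved on a large set.

**Lemma 1.** Let $u\in C^3(I)$ on a compact interval $I$, with $|I|$, $|u''|$ and $|u'''|$ at most $C_0$. For every $\eta\ge0$,
$$\int_{\{|u|\le\eta\}}(u'')^2\le C\sqrt\eta,$$
where $C$ depends only on $C_0$.

**Proof:** Fix $t=2^{-j}C_0$ with $j\ge0$. Cut $I$ into at most $C/t$ intervals of length at most $t/(4C_0)$. If one of them contains a point with $t/2<|u''|\le t$, then $|u''|\ge t/4$ throughout it.

Suppose that $\{|u|\le\eta\}$ has measure $\lambda>0$ in that interval. It then contains three points at mutual distances at least $\lambda/2$. Their second divided difference has absolute value at most $12\eta/\lambda^2$ and at least $t/8$. Hence $\lambda\le C\sqrt{\eta/t}$.

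The points with $t/2<|u''|\le t$ therefore contribute at most $Ct^2t^{-1}\sqrt{\eta/t}=C\sqrt{t\eta}$. Summing over $j$ proves the claim. $\square$

Let $H(\eta)$ be the logarithm of the $\eta$-covering number of $\{\phi_f:f\in\mathcal F^M\}$ in the supremum norm on $\Delta$.

**Theorem 1 (Upper bound).** Let $M\le K(K-1)/2$, $\mathcal D\in\mathcal P_q$ and $\eta,\nu\ge0$. With probability at least $1-\delta$, every $\nu$-feasible $f\in\mathcal F^M$ satisfies
$$\mathcal R_0(f)\le C\left((\eta+\nu)^{\beta/2}+\frac{H(\eta)+\log(1/\delta)}N\right).\tag{4}$$
In particular, even for $\mathcal F=\mathcal S_{B'}$, with probability at least $1-\delta$ every solution of (1) satisfies
$$\mathcal R_0(f)\le C\left(N^{-\alpha}+\frac{\log(1/\delta)}N\right).$$

**Proof:** Since $G$ has full column rank,
$$\|h''\|_2^2\le C\sum_v(\partial_v^2\phi_f)^2,$$
where $v$ runs over the coordinate vectors of $\mathbb R^{K-1}$ and their pairwise sums. Apply Lemma 1 on lines in these directions. Fubini's theorem gives
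$$\int_{\{|\phi_f|\le t\}}\|h''\|_2^2\,d\mathsf U\le C\sqrt t.$$
As $h''$ is bounded, Hölder's inequality yields
$$\int_{\{|\phi_f|\le t\}}\|h''\|_2^2\,d\mathcal D\le Ct^{\beta/2}.\tag{5}$$

For each center $\phi_0$ of a minimal $\eta$-cover, consider the set $\{|\phi_0|>\eta+\nu\}$. By a union bound, with probability at least $1-\delta$, every such set of mass greater than $(H(\eta)+\log(1/\delta))/N$ contains a sample.

If $f$ is $\nu$-feasible, the set belonging to its center contains no sample. That set includes $\{|\phi_f|>2\eta+\nu\}$. Combining this with (5) and the boundedness of $h''$ proves (4).

Finally, a bounded subset of $C^4$ on a bounded interval has log covering number $O(\eta^{-1/4})$ [13]. Covering each $h_m$ separately gives $H(\eta)\le C\eta^{-1/4}$. Take $\eta=N^{-4/(1+2\beta)}$. $\square$

Theorem 1 improves both bounds in (2) for $\mathcal D\in\mathcal P_q$. For a finite class, $\eta=0$ gives $O(\log(|\mathcal F|/\delta)/N)$. The networks of [1] are Lipschitz in their $2R$ bounded weights, so $H(\eta)\le CR\log(2/\eta)$ for $\eta\le1$. Taking $\eta=N^{-2/\beta}$ gives $O((R\log N+\log(1/\delta))/N)$.

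### 3.3 Densities Bounded Above and Below

**Theorem 2 (Fast rate).** Let $M\le K(K-1)/2$, fix $\gamma\in(0,1/K)$, and suppose that the density of $\mathcal D$ lies in $[1/B,B]$. There is a random variable $Z\ge0$ with $\mathbb EZ\le CN^{-4}$ such that, simultaneously for all $f\in\mathcal S_{B'}^M$,
$$\mathcal R_\gamma(f)\le\frac CN\sum_{\ell=1}^N\big|\mathbf 1^\top f(x_\ell)-1\big|+Z.$$

The proof is in Appendix A. The linear dependence on the constraint violation is sharp. Adding $c\nu\sin(\nu^{-1/4}x)$ to an affine solution, with $g$ the identity, gives violation $O(\nu)$ and residue of order $\nu$.

When $M>K(K-1)/2$, the rates in Theorems 1 and 2 are attained by applying (1) separately to groups of $K$ channels that cover all channels.

## 4 Lower Bounds

Fix $\gamma\in[0,1/K)$ throughout this section.

### 4.1 A Family of Hard Distributions

Let $y^0=A\mathbf 1/K$ and $t=y-y^0$. Since $t_1,\dots,t_{K-1}$ are coordinates, the possible $t$ span the kernel of a matrix
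$$Q=[\,Q_0\ \ I_{M-K+1}\,].$$
Let $v$ satisfy $Qv=0$, $v_1=1$ and $v_2=\dots=v_{K-1}=0$.

Choose $\rho>0$ small enough for two conditions. Every $t\in\ker Q$ with $\|t\|_\infty\le\rho$ should come from a point of $\Delta^\gamma$. The set
$$\Omega=\{s\in\Delta:|t_m|>\rho\text{ for all }m\}$$
should have $\mathsf U(\Omega)\ge2/3$. Most samples will be uniform on $\Omega$, where all our perturbations vanish.

Let $\chi$ be a smooth function supported in $[-\rho,\rho]$ and equal to one on $[-\rho/2,\rho/2]$. Put $\psi(z)=c_0z^2\chi(z)$, with $c_0>0$ small.

In each channel, cut the $t_m$-axis into *bins* of length $1/n$, and keep those that meet $[-\rho/2,\rho/2]$. The *core* of a bin is its middle $1-\epsilon_0$ fraction. Each bin $i$ carries a rescaled copy $\chi_i$ of a fixed smooth bump, supported inside the bin and equal to one on its middle $1-\epsilon_0/2$ fraction. Within any one channel,
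$$\max_i|\xi_i|\le c_0n^{-4}\quad\Longrightarrow\quad\Big\|\sum_i\xi_i\chi_i\Big\|_{C^4}\le Cc_0.\tag{6}$$

A *base point* $b$ is drawn uniformly from
$$\{b\in\ker Q:b_1=0,\ \|b\|_\infty\le\rho/2\},$$
conditioned on $b_2,\dots,b_M$ all lying in cores. Before conditioning, each of these coordinates has a bounded density. We can therefore fix $\epsilon_0$ so that the conditioning event has probability at least $1/2$ for all large $n$.

A base point hits a given bin in a channel $m\ge2$ with probability at most $C/n$. If $K\ge4$, it hits two given bins in different channels $m,m'\ge2$ with probability at most $C/n^2$. This is because $t_1,t_m,t_{m'}$ belong to a coordinate system.

*Mark* each of the $N$ samples independently with probability $\pi$, and give each marked sample an independent base point. This defines a hypergraph. Its vertices are bins in channels $2,\dots,M$, and each marked sample is an edge consisting of the $M-1$ bins it hits.

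We discard isolated vertices and call such a hypergraph a *forest* if its edge–vertex incidence graph has no cycle. The edges of a forest can be ordered so that each shares at most one vertex with its predecessors.

**Lemma 2.** Let $K\ge4$, and let $\mu=N\pi/n$ be sufficiently small. The hypergraph fails to be a forest with probability at most $C\mu^2$. It has a component with more than $L$ edges with probability at most $C_Ln\mu^{L+1}$.

**Proof:** A cycle with $k\ge2$ edges is specified by $k$ samples and by the channels in which consecutive samples meet. Expose these samples in order. Each of the $k-2$ intermediate samples must hit one prescribed bin. The last must hit two prescribed bins in different channels. The expected number of such cycles is thus at most $(NM\pi)^k(C/n)^k\le(C\mu)^k$. Sum over $k$.

A component with more than $L$ edges contains $L+1$ edges ordered so that each after the first meets an earlier one. The expected number of such sequences is at most $(N\pi)^{L+1}(CL/n)^L$. $\square$

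We will check membership in $\mathcal P_q$ as follows. A subprobability density with mass at most $\pi$ and height at most $\pi V$ has $L^q$ norm at most $\pi V^\beta$. If the remaining mass is uniform on $\Omega$, then
$$\pi V^\beta\le\tfrac12\quad\Longrightarrow\quad\mathcal D\in\mathcal P_q.\tag{7}$$

### 4.2 Spurious Solutions of the Criterion

**Theorem 3 (Tightness for the criterion).** Let $M\ge K\ge4$, let $\mathcal F=\mathcal S_{B'}$, and let $g$ be the identity. For every large $N$ there is a $\mathcal D\in\mathcal P_q$ such that, with probability at least $0.9$, problem (1) has a solution with
$$\mathcal R_\gamma(f)\ge cN^{-\alpha}.$$

**Proof:** Put $n=\lceil N^{1/(1+2\beta)}\rceil$ and $\pi=c_1n^{-2\beta}$. An unmarked sample is uniform on $\Omega$. A marked sample has $t=b+zv$, with $z$ uniform on $[0,n^{-2}]$. For small $c_1$, condition (7) holds with $V=Cn^2$. Also $\mu\le c_1$, so the hypergraph is a forest with probability at least $0.9$.

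On this event, we choose numbers $\xi_i$ with $|\xi_i|\le c_0n^{-4}$ and
$$\sum_{i\in e}\xi_i=-\psi(z_e)\qquad\text{for every edge }e.$$
Process the edges in the order described above. At most one value on the current edge has already been assigned. Since $|\psi(z_e)|\le c_0n^{-4}$, the remaining deficit has absolute value at most $2c_0n^{-4}$. Divide it equally among the new vertices. There are at least $M-2\ge2$ of them, so the bound is preserved. Unused bins receive zero.

Define $f_1$ as in (3). For $m\ge2$, set
$$f_m(x)=\tau_mx+\sum_{i\text{ in channel }m}\xi_i\chi_i(x-y_m^0).$$
By (6), these functions belong to $\mathcal S_{B'}$ when $c_0$ is small.

The displacement $zv$ is $O(n^{-2})$, so each marked sample stays where the bumps of its bins equal one. All constraints in (1) therefore hold. Finally, $h_1''=2c_0$ on the marked subpopulation, which gives $\mathcal R_\gamma(f)\ge4c_0^2\pi\ge cN^{-\alpha}$. $\square$

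The single function (3) shows that two other exponents in Theorem 1 are sharp. In both examples, the remaining mass is uniform on $\Omega$.

- Put mass $c\nu^{\beta/2}$ uniformly on $\Delta^\gamma\cap\{|t_1|\le\sqrt\nu\}$. For small $\nu$, (3) is then $\nu$-feasible and has residue of order $\nu^{\beta/2}$.
- Put mass $1/(2N)$ uniformly on $\Delta^\gamma\cap\{|t_1|\le\rho/2\}$. With probability at least $1/2$, no sample falls there. Thus a finite class can have a solution with residue of order $1/N$.

### 4.3 Arbitrary Learners

Theorem 3 leaves open whether a better method could avoid the spurious solutions. A *learner* is any possibly randomized map from the samples to $C^2$ functions $\widehat f_m$ with $|\widehat f_m'|\ge b_0$, where $b_0>0$ is fixed. It may know $A$. A normalization is needed because rescaling $\widehat f$ makes the residue arbitrarily small.

Write $\Gamma[u]=u''/u'$. At $x=g_1(y)$, the chain rule gives
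$$|(\widehat f_1\circ g_1)''(y)|=|\widehat f_1'(x)|\,g_1'(y)^2\,\big|\Gamma[\widehat f_1](x)-\Gamma[g_1^{-1}](x)\big|.\tag{8}$$
The factor in front is at least $b_0/B^2$. A small residue therefore requires estimating $\Gamma[g_1^{-1}]$.

**Theorem 4 (Optimal exponent).** Let $M\ge K\ge4$, $1<q\le\infty$ and $\varepsilon>0$. For all sufficiently large $N$ and every learner, there exist $g\in\mathcal S_B^M$ and $\mathcal D\in\mathcal P_q$ such that
$$\Pr\big[\mathcal R_\gamma(\widehat f)\ge N^{-\alpha-\varepsilon}\big]\ge\tfrac13.$$

Together with Theorem 1, this shows that the minimax exponent is exactly $\alpha$. In particular, no learner attains $N^{-1/4}$ uniformly over these models when $q<6/5$.

The proof is in Appendix B. The difficulty is that the bump heights must now be fixed before the data are drawn. If they were independent of the latent distribution, a learner could average them out. We couple them to the distribution so that every small component of the hypergraph looks nearly the same under both signs of the curvature of $g_1$.

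**Theorem 5 (Optimality of the fast rate).** Let $M\ge K\ge3$ and $\mathcal D=\mathsf U$. For all large $N$, every learner satisfies
$$\sup_{g\in\mathcal S_B^M}\mathbb E\,\mathcal R_\gamma(\widehat f)\ge cN^{-4}.$$

**Proof:** Take $n=N$. Use the bins of channel 1 inside a fixed interval around zero on which $t_1$, restricted to $s\in\Delta^\gamma$, has density bounded below. With independent uniform signs $\sigma_i$, define
$$g_1^{-1}(x)=x+c_0N^{-4}\sum_i\sigma_i\chi_i(x-y_1^0).$$
Leave the other channels undistorted. By (6), $g\in\mathcal S_B^M$ for small $c_0$.

Each bin is mapped onto itself and contains no sample with probability at least $c$. On that event, $\sigma_i$ is independent of the data. The two possible functions $\Gamma[g_1^{-1}]$ differ by at least $cN^{-2}$ on a fixed fraction of the bin. By (8), the bin contributes at least $cN^{-5}$ to the expected residue. There are at least $cN$ bins. $\square$

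## 5 Conclusions

With four or more components, the sum-to-one criterion attains the best possible exponent in each density class considered here. The exponent is $2(q-1)/(3q-2)$ under an $L^q$ bound and $4$ under two-sided bounds. Adding a fixed number of channels changes neither.

Several questions remain. For $K=3$, Theorems 1, 2 and 5 hold, but Lemma 2 does not apply, and we have not determined the exponent over $\mathcal P_q$. Theorem 4 leaves a factor $N^{o(1)}$. We also treat only noiseless data, do not track the dependence of constants on $A$, and make no claim about the cost of solving (1).

## Appendix A: Proof of Theorem 2

### A.1 Useful Lemmas

Let $n_m$ be the unit gradient of $y_m$ within the plane $\mathbf 1^\top s=1$. These vectors span its direction space and are pairwise nonparallel. Fix $s^0\in\Delta^\gamma$. In this appendix, write
$$t_m=n_m^\top(s-s^0),\qquad P=\{s:\mathbf 1^\top s=1,\ |t_m|\le r\text{ for all }m\},$$
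where $r$ is a constant small enough that $P\subset\Delta$.

For a tuple $h$ of functions on $[-r,r]$, put
$$Sh=\sum_mh_m(t_m),\qquad \|h\|_1=\sum_m\|h_m\|_{L^1[-r,r]}.$$
Let $\mathcal N$ be the space of integrable tuples with $Sh=0$ almost everywhere on $P$. The next lemma uses compactness of conditional expectations, a familiar device for additive models [14].

**Lemma 3.** Every tuple in $\mathcal N$ is affine, and
$$\inf_{a\in\mathcal N}\|h-a\|_1\le C\int_P|Sh|\,d\mathsf U.$$

**Proof:** Differentiate $Sh=0$ twice in the sense of distributions. The rank of $G$ gives $h_m''=0$ for every $m$, proving the first claim.

Under the uniform law on $P$, let $k_m$ be the density of $t_m$, and let $k_{mj}$ be that of $(t_m,t_j)$. The polytope contains a cylinder around the segment $s^0+[-r,r]n_m$. Hence $c\le k_m\le C$ on $[-r,r]$. Each $k_{mj}$ is bounded and log-concave, being a marginal of the uniform law on a convex body. Thus $k_{mj}(\cdot,t')$ has total variation at most $C$, uniformly in $t'$. Moreover,
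$$k_m(t)h_m(t)=k_m(t)\,\mathbb E[Sh\mid t_m=t]-\sum_{j\ne m}\int k_{mj}(t,t')h_j(t')\,dt'.$$

If the inequality failed, there would be a sequence of tuples, bounded in $L^1$ and at distance one from $\mathcal N$, with $Sh\to0$ in $L^1(P)$. The first term on the right would tend to zero in $L^1$. The integrals would be bounded in supremum norm and variation, hence precompact in $L^1$ by Helly's theorem. A subsequence would converge to an element of $\mathcal N$, a contradiction. $\square$

**Lemma 4.** Let $\epsilon_\ell$ be independent uniform signs, fix $m$, and set
$$\Xi(u)=\frac1N\sum_{\ell:\,s_\ell\in P}\epsilon_\ell\,u(t_m(s_\ell)).$$
For any fixed $C_1,\kappa>0$,
$$\mathbb E\sup_{\|u\|_{C^4}\le C_1}\big[\Xi(u)-\kappa\|u\|_1\big]\le CN^{-4}.$$

**Proof:** Let $\Pi_J$ be the $L^2$ projection onto piecewise cubics on $2^J$ equal subintervals. Taylor's theorem gives $\|u-\Pi_Ju\|_\infty\le C2^{-4J}$.

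Expand $\Pi_Ju=\sum_{j\le J}\sum_i c_{ji}\varphi_{ji}$ in the piecewise cubic multiwavelet basis [15], scaled so that $|\varphi_{ji}|\le C$. Level $j$ has $O(2^j)$ functions, whose supports have length $O(2^{-j})$ and bounded overlap. Above level zero, they are orthogonal to cubics. Consequently,
$$\sum_i|c_{ji}|\le C2^j\|u\|_1,\qquad |c_{ji}|\le C2^{-4j}.$$

Write $N_j=N2^{-j}$. Choose $J$ with $T\le N_J<2T$, where $T$ is a large constant. The case $N<T$ is trivial. With thresholds $\lambda_j=N_j^{3/4}/N$,
$$\sum_{j,i}|c_{ji}|\lambda_j\le C\|u\|_1\sum_{j\le J}N_j^{-1/4}\le\kappa\|u\|_1$$
once $T$ is large enough. The supremum in the lemma is therefore at most
$$CN^{-4}+C\sum_{j,i}2^{-4j}\big(|\Xi(\varphi_{ji})|-\lambda_j\big)_+.$$

The variable $N\Xi(\varphi_{ji})$ is a sum of independent, bounded, centered variables with total variance at most $CN_j$. Integrating Bernstein's inequality gives
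$$\mathbb E\big(|\Xi(\varphi_{ji})|-\lambda_j\big)_+\le CN^{-1}N_je^{-c\sqrt{N_j}}\le CN^{-1}N_j^{-4}.$$
The expected sum is thus at most $C\sum_{j\le J}2^jN^{-5}\le CN^{-4}$. $\square$

### A.2 Putting Together

Write $\phi_f=Sh$ on $P$, rescaling the arguments and absorbing the constant $-1$ into one function. Subtract a nearest element of $\mathcal N$. This element is affine with bounded $L^1$ norm, so the new tuple satisfies $\|h_m\|_{C^4}\le C_1$. Neither $Sh$ nor the second derivatives change.

By Lemma 3 and the density lower bound, there is a constant $\kappa>0$ with
$$4\kappa\|h\|_1\le\int_P|Sh|\,d\mathcal D.\tag{9}$$
Define, with the supremum over all tuples satisfying $\|h_m\|_{C^4}\le C_1$,
$$Z_P=\sup_h\left[\int_P|Sh|\,d\mathcal D-\frac1N\sum_{s_\ell\in P}|Sh(s_\ell)|-2\kappa\|h\|_1\right]\ge0.$$
Symmetrization gives
$$\mathbb EZ_P\le2\,\mathbb E\sup_h\left[\frac1N\sum_{s_\ell\in P}\epsilon_\ell|Sh(s_\ell)|-\kappa\|h\|_1\right].$$

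The contraction inequality [16] states that, for real functions $a_\ell$ and $o$ on an index set,
$$\mathbb E\sup\Big[\sum_\ell\epsilon_\ell|a_\ell|+o\Big]\le\mathbb E\sup\Big[\sum_\ell\epsilon_\ell a_\ell+o\Big].$$
It removes the absolute values around $Sh$. The supremum then separates over channels, and Lemma 4 gives $\mathbb EZ_P\le CN^{-4}$. By (9),
$$2\kappa\|h\|_1\le\frac1N\sum_\ell|\phi_f(s_\ell)|+Z_P.$$

Let $\zeta$ be a smooth cutoff supported in $(-r,r)$ and equal to one on $[-r/2,r/2]$. Integrating by parts twice,
$$\int_{-r/2}^{r/2}(h_m'')^2\le\int\big((\zeta h_m)''\big)^2=\int\zeta h_m\,(\zeta h_m)^{(4)}\le C\|h_m\|_1.$$
The density upper bound turns this into a bound for the residue on the half-size copy of $P$. Finitely many such copies cover $\Delta^\gamma$. Summing over them completes the proof. $\square$

## Appendix B: Proof of Theorem 4

Fix an integer $L\ge2$. Constants in this appendix may depend on $L$. We use the notation of Section 4.1 and write $Q=[\,w\ \ Q'\,]$, where $w$ is the first column.

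### B.1 A Gaussian Construction on Forests

Any $M-K+1$ columns of $Q$ are independent, because a vector in $\ker Q$ with $K-1$ zero coordinates vanishes. Hence $Q'$ keeps full row rank after any one column is deleted.

Assign a scalar $\vartheta_i$ to each vertex of a forest $F$, and let $\vartheta_e\in\mathbb R^{M-1}$ list the values on edge $e$. Processing the edges in order shows that
$$\vartheta\longmapsto(Q'\vartheta_e)_{e\in F}\quad\text{is surjective.}\tag{10}$$

A *Gaussian scheme* consists of an integer $J$, a linear form $\Lambda$ on $\mathbb R^{(M-1)\times J}$, and a function $W=e^{-\Phi}$, where $\Phi$ is a positive definite quadratic form on that space.

Each vertex carries a *type* $\theta_i\in\mathbb R^J$. Let $\Theta_e$ be the matrix whose rows are the types on edge $e$, and put $\Lambda_e=\Lambda(\Theta_e)$. On a forest $F$, the scheme defines the centered Gaussian law with density proportional to $\prod_{e\in F}W(\Theta_e)$. Denote its expectation by $\mathbb E_F$.

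Given $a\in\mathbb R^J$ and further independent standard normal variables $\omega_e$, define the *labels*
$$u_e=\Lambda_e+\omega_e,\qquad r_e=Q'\Theta_ea-u_ew.\tag{11}$$

**Lemma 5.** There are a Gaussian scheme and a vector $a$ such that, on every forest with at most $L$ edges, $(u_e)_e$ is independent of $(r_e)_e$.

**Proof:** Up to isomorphisms preserving channels, there are finitely many such forests. Each scheme and vector $a$ therefore define an array
$$\mathsf C(a)=\big(\mathbb E_F[\Lambda_e\,Q'\Theta_{e'}a]\big)_{F,\ e,e'\in F}$$
in a fixed finite-dimensional space. Let $\mathcal L$ be the span of these arrays over all schemes and all $a$. It is closed.

*Step 1: one scheme realizes all of $\mathcal L$.* Choose finitely many schemes whose arrays span $\mathcal L$. Concatenate their types, multiply their functions $W$, and add their forms $\Lambda$. The blocks are independent and centered, so their arrays add. The combined scheme satisfies $\{\mathsf C(a):a\in\mathbb R^J\}=\mathcal L$. Fix this scheme.

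*Step 2: the required array belongs to $\mathcal L$.* We claim that
$$\Big(\big(\mathbb E_F[\Lambda_e\Lambda_{e'}]+\mathbf 1\{e=e'\}\big)w\Big)_{F,e,e'}\in\mathcal L.\tag{12}$$
Append one scalar $\vartheta_i$ to each type, and put $\zeta_e=Q'\vartheta_e-\Lambda_ew$. For $\kappa>0$, consider the enlarged scheme
$$W_\kappa=W(\Theta_e)\exp\!\big(-\tfrac12\|\zeta_e\|^2-\kappa\|\vartheta_e\|^2\big),\qquad \widetilde\Lambda_e=\Lambda_e+w^\top\zeta_e.$$

Integrate out the kernel of the map (10). The joint density of $(\theta,\zeta)$ is then proportional to
$$\prod_eW(\Theta_e)\,\exp\!\Big(-\tfrac12\sum_e\|\zeta_e\|^2-\kappa\Psi_F(\theta,\zeta)\Big),$$
where $\Psi_F$ is a nonnegative quadratic form that does not depend on $\kappa$. As $\kappa\downarrow0$, the covariance converges to that of the original types together with independent standard normal vectors $\zeta_e$.

Since $Q'\vartheta_{e'}=\Lambda_{e'}w+\zeta_{e'}$, the expectations of $\widetilde\Lambda_e\,Q'\vartheta_{e'}$ converge to the entries in (12). For each $\kappa$, these expectations form an array in $\mathcal L$. This proves the claim.

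*Step 3: independence.* By Step 1, choose $a$ so that $\mathsf C(a)$ is the array in (12). Then (11) gives $\mathbb E_F[u_er_{e'}]=0$ for all $e,e'$. The labels are jointly centered Gaussian, so the two families are independent. $\square$

We next pass to bounded types and bounded noise. For $T\ge1$, consider the following experiment on a forest:

1. Draw the types independently and uniformly from $[-T,T]^J$.
2. Given the types, *accept* each edge independently with probability $W(\Theta_e)$.
3. Label the accepted edges by (11), with each $\omega_e$ conditioned to lie in $[-T,T]$.

**Lemma 6.** On a forest with at most $L$ edges, replacing every $u_e$ by $-u_e$ changes the joint law of the accepted set and its labels by at most $Ce^{-cT^2}$ in total variation.

**Proof:** Given the types, the probability that the accepted set equals $E$ is
$$\prod_{e\in E}W(\Theta_e)\prod_{e\notin E}\big(1-W(\Theta_e)\big)=\sum_{F\supseteq E}(-1)^{|F\setminus E|}\prod_{e\in F}W(\Theta_e),$$
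where $F$ ranges over subforests. This writes the subprobability law of the labels on that event as a signed sum of boundedly many measures.

In the term for $F$, vertices outside $F$ integrate to one. Extend the remaining integrals from $[-T,T]^J$ to $\mathbb R^J$, and remove the conditioning of the $\omega_e$. Gaussian tail bounds show that this changes the term by at most $Ce^{-cT^2}$ in total variation. The resulting measure is a multiple of a marginal of the Gaussian label law on $F$. By Lemma 5, it is invariant under $u\mapsto-u$. $\square$

### B.2 Two Random Models

Put
$$n=\big\lceil N^{1/(1+2\beta-1/L)}\big\rceil,\qquad T=\log n,\qquad \pi=c_1(n^2T)^{-\beta}.$$
Give all bins in channels $2,\dots,M$ independent types, uniform on $[-T,T]^J$. Choose $T'=CT$ to bound every possible $|\theta_i^\top a|$, $|u_e|$ and $\|r_e\|$. Set $\eta=c_0n^{-4}/T'$.

**The distortions.** For a sign $\sigma$, let $g_m^{-1}(x)=x+d_m(x-y_m^0)$, where
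$$d_1(z)=-\sigma c_0(z^2-2n^{-4})\chi(z),\qquad d_m=\eta\sum_{i\text{ in channel }m}(\theta_i^\top a)\chi_i\quad(m\ge2).$$
By (6), $g\in\mathcal S_B^M$ for every choice of types when $c_0$ is small.

**The samples.** Given the types, generate the samples independently. Mark a sample with probability $\pi$. If it is marked, draw its base point $b$, and accept and label its edge $e$ as in Lemma 6. An accepted sample is observed as $x=y^0+X$, where
$$z=n^{-2}\sqrt{2+\sigma u_e/T'},\qquad X=b+zv-\eta\begin{bmatrix}0_{K-1}\\ r_e\end{bmatrix}.\tag{13}$$
Every other sample has $s$ uniform on $\Omega$ and $x=As$.

**Validity of the model.** On $\Omega$, all $d_m$ vanish. For an accepted sample, we have $X_1=z$ and $d_1(z)=-\eta u_e$. Also $X=b+O(n^{-2})$, so the bumps of its bins equal one. Thus $t=X+d(X)$ satisfies
$$Qt=-\eta r_e-\eta u_ew+\eta Q'\Theta_ea=0.$$
For large $n$, we also have $\|t\|_\infty\le\rho$. Hence $x=g(As)$ for a unique $s\in\Delta^\gamma$. This defines a latent law $\mathcal D$ for each sign and each choice of types.

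Given $b$ and the types, $u_e$ has bounded density, so $z$ has density at most $Cn^2T$. The coordinates $t_1,\dots,t_{K-1}$ are uniformly bi-Lipschitz images of $z,b_2,\dots,b_{K-1}$. The accepted part of $\mathcal D$ therefore has mass at most $\pi$ and density at most $C\pi n^2T$. For small $c_1$, (7) gives $\mathcal D\in\mathcal P_q$.

### B.3 Indistinguishability

Let $\mathbb P_\sigma$ be the law of the $N$ observations, averaged over the types. The marks and base points are independent of the types and have the same law under both signs. Since $\mu\le n^{-1/L}$, Lemma 2 shows that, with probability $1-o(1)$, they form a forest whose components have at most $L$ edges.

Condition on such marks and base points. There are at most $Cn$ components, and their types are independent. By (13), the observations are the same function, under both signs, of the accepted set, the labels $(\sigma u_e,r_e)$ and the independent draws from $\Omega$. Lemma 6 gives
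$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le o(1)+Cne^{-c\log^2n}=o(1).\tag{14}$$

### B.4 Putting Together

The residue is integrated against a law that depends on the types, so we need a common lower bound for these laws.

Call a bin *good* if its type lies in $[-1,1]^J$. Given the types, let $Y$ be the probability that all $M-1$ bins of a base point are good. Then $\mathbb EY=T^{-J(M-1)}$. There are $O(n)$ types, and changing one changes $Y$ by at most $C/n$. The Efron–Stein inequality gives $\operatorname{Var}Y\le C/n$. Therefore
$$Y\ge\tfrac12T^{-J(M-1)}\tag{15}$$
with probability $1-o(1)$.

On an edge whose bins are all good, the acceptance probability is at least $c$, and $\sigma u_e$ has density at least $c$ on $[0,1]$. Let $\mathsf m$ be the law of $y_1^0+n^{-2}\sqrt{2+V/T'}$, with $V$ uniform on $[0,1]$. On the event (15), the accepted part of the law of the first observed channel dominates $c\pi T^{-J(M-1)}\mathsf m$. By (8),
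$$\mathcal R_\gamma(\widehat f)\ge c\pi T^{-J(M-1)}D_\sigma,\qquad D_\sigma=\int\big(\Gamma[\widehat f_1]-\Gamma_\sigma\big)^2\,d\mathsf m,$$
where $\Gamma_\sigma=\Gamma[g_1^{-1}]$ does not depend on the types.

On the support of $\mathsf m$, we have $\Gamma_\sigma=-2\sigma c_0+o(1)$. Hence $D_++D_-\ge2c_0^2$ for every output of the learner. By (14), for at least one sign,
$$\mathbb P_\sigma[D_\sigma\ge c_0^2]\ge\tfrac12-o(1).$$
Intersect this event with (15) and average over the types. Some fixed choice of types then satisfies, with probability at least $1/3$,
$$\mathcal R_\gamma(\widehat f)\ge c\,N^{-2\beta/(1+2\beta-1/L)}(\log N)^{-C}.$$
Choose $L$ so that $2\beta/(1+2\beta-1/L)<\alpha+\varepsilon$, and take $N$ sufficiently large. $\square$

## References

[1] Q. Lyu and X. Fu, "Identifiability-guaranteed simplex-structured post-nonlinear mixture learning via autoencoder," *IEEE Trans. Signal Process.*, 2021. arXiv:2106.09070.

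[2] B. Yang, X. Fu, N. D. Sidiropoulos, and K. Huang, "Learning nonlinear mixtures: Identifiability and algorithm," *IEEE Trans. Signal Process.*, 2020.

[3] Q. Lyu and X. Fu, "Provable subspace identification under post-nonlinear mixtures," *NeurIPS*, 2022.

[4] A. Taleb and C. Jutten, "Source separation in post-nonlinear mixtures," *IEEE Trans. Signal Process.*, 1999.

[5] Y. Jiang, "Finite-sample analysis of nonlinear independent component analysis: Sample complexity and identifiability bounds," arXiv:2604.08850, 2026.

[6] C. J. Stone, "Additive regression and other nonparametric models," *Ann. Statist.*, 1985.

[7] D. Krieg, E. Novak, and M. Sonnleitner, "Recovery of Sobolev functions restricted to iid sampling," *Math. Comp.*, 2022.

[8] A. Carbery, M. Christ, and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *J. Amer. Math. Soc.*, 1999.

[9] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," *COLT*, 2015.

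[10] B. S. Majewski, N. C. Wormald, G. Havas, and Z. J. Czech, "A family of perfect hashing methods," *Comput. J.*, 1996.

[11] J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart, "Semiparametric minimax rates," *Electron. J. Stat.*, 2009.

[12] Y. Shen, C. Gao, D. Witten, and F. Han, "Optimal estimation of variance in nonparametric regression with random design," *Ann. Statist.*, 2020.

[13] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, 1959.

[14] L. Breiman and J. H. Friedman, "Estimating optimal transformations for multiple regression and correlation," *J. Amer. Statist. Assoc.*, 1985.

[15] B. K. Alpert, "A class of bases in $L^2$ for the sparse representation of integral operators," *SIAM J. Math. Anal.*, 1993.

[16] R. Meir and T. Zhang, "Generalization error bounds for Bayesian mixture algorithms," *J. Mach. Learn. Res.*, 2003.
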